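\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\def\CC{\mathbb C}
\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle_B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of Ritz value convergence rates in BPG]
{Limits and exact worst cases of Ritz value convergence rates
in the final phase of block preconditioned gradient eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{preconditioned subspace eigensolvers, Ritz values, multiple
eigenvalues, asymptotic convergence rates, variable preconditioning}

\begin{abstract}
The cluster robust theory of the block preconditioned gradient (BPG)
iteration bounds Ritz value errors from above. We ask whether an individual
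Ritz value has a convergence rate at all, and what its worst value is.
We consider block size $s$, Hermitian matrices of order $n\ge3s$, and initial
subspaces whose Ritz values exceed the $(s+1)$th largest eigenvalue.
For a fixed Hermitian positive definite preconditioner, each Ritz value either
becomes exact, or the quotient of its successive errors converges.
The supremum of the resulting rate over the initial subspaces is determined
for every such matrix and preconditioner. For the $k$th smallest of the Ritz
values approaching one eigenvalue, it is given by the minimum of $k$
Kantorovich-type factors. One of them is controlled by the $(s+k)$th
eigenvalue instead of the $(s+1)$th. A multi-step estimate, whose constants do
not depend on the gaps between the target eigenvalues, extends this gain to
clusters until the error reaches the cluster width. If the preconditioner may
change from step to step within a given positive tolerance, then the minimum
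in the worst-case root convergence rate is replaced by the geometric mean.
\end{abstract}

\maketitle

\section{Introduction}

A block eigensolver improves several approximate eigenvalues at once, and
they usually converge at different speeds. Let $H\in\CC^{n\times n}$ be
Hermitian with the eigenvalues $\mu_1\ge\cdots\ge\mu_n$. A basic method for
the $s$ largest ones is the block preconditioned gradient (BPG) iteration
\begin{equation}\label{bpg}
 Y^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[H,s]}\quad
 \spanl\{Y^{(\ell)},NR^{(\ell)}\},\qquad
 R^{(\ell)}=HY^{(\ell)}-Y^{(\ell)}\Theta^{(\ell)}.
\end{equation}
The columns of $Y^{(\ell)}\in\CC^{n\times s}$ are orthonormal Ritz vectors,
and the diagonal matrix $\Theta^{(\ell)}$ contains their Ritz values
$\theta_1^{(\ell)}\ge\cdots\ge\theta_s^{(\ell)}$. The Rayleigh--Ritz procedure
$\mathrm{RR}[H,s]$ retains the $s$ largest Ritz values of the trial subspace.
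The preconditioner $N$ is Hermitian and satisfies
\begin{equation}\label{prec}
 \|I-N\|\le\gamma<1
\end{equation}
in the spectral norm. We study the final phase of \eqref{bpg}, which begins
as soon as the $s$th Ritz value exceeds $\mu_{s+1}$.

\subsection{Known results}

For $s=1$, an asymptotic convergence factor in terms of the spectrum of
$N(\mu_1I-H)$ is due to Samokish \cite{SAM}; see \cite{OVTs} for sharp
estimates of this type. In terms of $\gamma$, Neymeyr \cite{NEY} obtained a
sharp factor of the form
\begin{equation}\label{factor}
 q_\gamma(\kappa)=\frac{\kappa+\gamma(2-\kappa)}{(2-\kappa)+\gamma\kappa}.
\end{equation}
Its block version in \cite{NZ14} forms $\kappa$ from neighboring eigenvalues
and deteriorates in clusters. Cluster robust estimates use the gap
$\mu_i-\mu_{s+1}$ instead. They were derived for fixed step sizes in
\cite{BPK,ZN19}, and for sums of Ritz value errors of \eqref{bpg} in \cite{OVT}.

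Our starting point is the paper \cite{ZN} by Zhou and Neymeyr. For
$\theta_s^{(0)}\in(\mu_{j+1},\mu_j]$ with $j\ge s$, their Theorem 4.1 states
\begin{equation}\label{zn}
 \frac{\mu_{j-s+i}-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{j+1}}
 \le q_{\widetilde\gamma}(\kappa)^{2L}\,
 \frac{\mu_{j-s+i}-\theta_s^{(0)}}{\theta_s^{(0)}-\mu_{j+1}},
 \qquad \kappa=\frac{\mu_{j+1}-\mu_n}{\mu_{j-s+i}-\mu_n}.
\end{equation}
Here $\widetilde\gamma$ is a quality parameter measured along an auxiliary
iteration, which has to satisfy certain rank and dimension conditions.
In \cite{ZN}, the case $j=s$ describes the final phase, and the case $j>s$
serves for the first few steps.

More is known about the actual behavior of gradient methods with a single
vector. For steepest descent on a quadratic function, the quotients of
successive errors increase to a limit, and the iterates zigzag \cite{AKA,FOR};
see \cite{CST} for the present state of this subject. The analogy with the
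nonpreconditioned vector eigensolver is discussed in
\cite[Section 1.3]{KNY86}. We know of no corresponding result for the
individual Ritz values of \eqref{bpg}.

\subsection{Aim and overview}

Suppose that $\mu_i$ is a multiple eigenvalue, so that $\mu_{j-s+i}=\mu_i$ for
some $j>s$. Then \eqref{zn} concerns the whole convergence history of
$\theta_i^{(\ell)}$. If $\mu_{j+1}<\mu_{s+1}$, it assigns the smaller $\kappa$
to the \emph{worse} initial subspace. This raises the question which
eigenvalue really governs the rate of $\theta_i^{(\ell)}$, and whether this
rate exists as a limit. A linearization of \eqref{bpg} does not decide it.
The error of a fast Ritz vector can be exponentially smaller than the
remainder terms caused by a slow one, and the trial subspace depends
discontinuously on a residual matrix that is losing rank.

For the final phase and $n\ge3s$, we give the following answer.
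\begin{itemize}
\item With a fixed preconditioner, the rate of every Ritz value exists
(Theorem \ref{thmlim}), and its supremum over the initial subspaces is given
by an explicit formula (Theorem \ref{thmsup}). If $\mu_i=\mu_{i+k-1}$, then
$\mu_{s+1}$ can be replaced by $\mu_{s+k}$ in the bound for the $i$th rate.
\item The same gain holds in a cluster, with the classical parameter $\gamma$,
until the error reaches the width of the cluster (Theorem \ref{thmmulti}).
\item For $\gamma>0$ and preconditioners that vary subject to \eqref{prec},
the exact worst case is a geometric mean instead of a minimum
(Theorem \ref{thmvar}).
\end{itemize}
For a simple eigenvalue, the upper bound for the rate is of the known type
\cite{OVT,ZN}. Improvements by eigenvalues beyond the first unwanted one are
familiar from block filters \cite{ZAKN} and, for linear systems, from the
block conjugate gradient method \cite{OLE}. Those results rest on a scalar
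function of one matrix applied to the initial block. The iterates of
\eqref{bpg} have no such representation.

Section 2 fixes the notation. Section 3 shows that certain error sequences
are almost log-convex, which allows us to impose the auxiliary subspace of
\cite{ZN} on the last iterate and to trace it backward. Section 4 contains the
main results, and Section 5 evaluates them in an example. None of the
convergence estimates cited above is used in the proofs.

\section{Preliminaries}

\subsection{Considered iteration}

The form \eqref{bpg} covers the problem $Mv=\mu Av$ with Hermitian $M$,
Hermitian positive definite $A$, and any Hermitian positive definite
preconditioner $T$. As in \cite[Section 2]{ZN}, one sets
$H=A^{-1/2}MA^{-1/2}$ and $N=A^{1/2}TA^{1/2}$, and scales $T$ so that
\eqref{prec} holds. Eigenvalues and Ritz values are unchanged.

We call the initial subspace \emph{admissible} if $\theta_s^{(0)}>\mu_{s+1}$.
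Such subspaces exist if and only if $\mu_s>\mu_{s+1}$. The Ritz values are
nondecreasing in $\ell$, so every trial subspace then has exactly $s$ Ritz
values above $\mu_{s+1}$. Thus $\mathcal Y_\ell=\spanl\{Y^{(\ell)}\}$ is
uniquely determined. No assumption is made on the rank of $R^{(\ell)}$.

Unless stated otherwise, $N$ is the same in all steps. By \emph{variable
preconditioning} we mean that step $\ell$ uses its own Hermitian matrix
$N^{(\ell)}$ satisfying \eqref{prec} with a common $\gamma$.

\subsection{Convergence factors and simplified notation}

We use orthonormal eigenvectors $z_1,\ldots,z_n$ of $H$ as coordinate vectors.
Then $H=\diag(H_1,H_2)$ with $H_1=\diag(\mu_1,\ldots,\mu_s)$. Let $m=n-s$, and
let $N_{22}$ be the trailing $m\times m$ block of $N$. For an index $p\le s$, put
\[
 B=\mu_pI-H_2,\qquad \ip{u}{v}=u^*Bv,\qquad F=N_{22}B.
\]
The matrix $B$ is positive definite, and $F$ is self-adjoint with respect to
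$\ip{\cdot}{\cdot}$. We denote its eigenvalues by $0<\nu_1\le\cdots\le\nu_m$
and associated $B$-orthonormal eigenvectors by $v_1,\ldots,v_m$.
For $i\le p$, $k=p-i+1$ and $t=1,\ldots,k$, define
\begin{equation}\label{q}
 q_t=\frac{\nu_{m-k+t}-\nu_t}{\nu_{m-k+t}+\nu_t},\qquad
 \widehat q_t=q_\gamma(\kappa_t)\quad\mbox{with}\quad
 \kappa_t=\frac{\mu_{s+t}-\mu_{n-k+t}}{\mu_p-\mu_{n-k+t}}.
\end{equation}
The number $\widehat q_t$ arises from $q_t$ if $\nu_t$ is replaced by
$(1-\gamma)(\mu_p-\mu_{s+t})$ and $\nu_{m-k+t}$ by
$(1+\gamma)(\mu_p-\mu_{n-k+t})$. Since $B^{1/2}N_{22}B^{1/2}$ lies between
$(1-\gamma)B$ and $(1+\gamma)B$, we have
\begin{equation}\label{qq}
 q_t\le\widehat q_t .
\end{equation}

\begin{remark}\label{set}
The following setting is used throughout. We assume $n\ge3s$, normalize
$\mu_1=1$ and $\mu_n=0$ by a shift and a scaling, and fix $g>0$ with
$\theta_s^{(0)}\ge\mu_{s+1}+g$. In particular, $gI\le B\le I$.
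The letter $C$ denotes positive constants that depend only on $s$, $\gamma$
and $g$ and may change between occurrences. Let $\delta$ be the tangent of the
largest angle between $\mathcal Y_0$ and $\spanl\{z_1,\ldots,z_s\}$, and put
\[
 \eta_\ell=\delta\beta^\ell,\qquad
 \beta=\big(1-(1-\gamma)^2g^2/16\big)^{1/2}.
\]
The coordinate vectors of $\CC^s$ are $e_1,\ldots,e_s$.
\end{remark}

\section{Approaches and auxiliary sequences}

We first derive exact relations between three successive iterates. They
control each error vector relative to its own size, however small it is
compared with the others.

\subsection{Analysis via graph coordinates}

A rough bound for the whole subspace is sufficient to begin with.

\begin{lemma}\label{lmgraph}
In the setting of Remark \ref{set}, also for variable preconditioning, there
are matrices $W_\ell\in\CC^{m\times s}$ with
\[
 \mathcal Y_\ell=\{(c,W_\ell c):c\in\CC^s\},\qquad
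 \|W_0\|=\delta\le g^{-1/2},\qquad \|W_\ell\|\le C\eta_\ell .
\]
\end{lemma}
\begin{proof}
Every nonzero $(c,w)\in\mathcal Y_\ell$ has a Rayleigh quotient of at least
$\mu_{s+1}+g$, so $g\|w\|^2\le\|c\|^2$. Hence $W_\ell$ exists and
$\|W_\ell\|\le g^{-1/2}$.

We omit the step index of $Y$, $R$, $\Theta$ and denote the upper and lower
blocks of $Y$ by $Y_1$ and $Y_2$. From $W_\ell=Y_2Y_1^{-1}$ and
$\|Y_1^{-1}\|^2=1+\|W_\ell\|^2$ we get $\|Y_2\|\le\|W_\ell\|\le C\|Y_2\|$.
The trace error
\[
 \tau_\ell=\tr H_1-\tr\Theta=\tr\big(H_1(I-Y_1Y_1^*)\big)-\tr(H_2Y_2Y_2^*)
\]
satisfies $g\|Y_2\|_{\rm F}^2\le\tau_\ell\le\|Y_2\|_{\rm F}^2$. The lower block
of $R$ is $H_2Y_2-Y_2\Theta$, whence
$\|R\|_{\rm F}^2\ge g^2\|Y_2\|_{\rm F}^2\ge g^2\tau_\ell$.

The trial subspace contains the columns of $X=Y+\omega D$, where
$D=(I-YY^*)NR$ and $\omega=(1-\gamma)/8$. We have
\[
 X^*X=I+\omega^2D^*D\le2I,\qquad X^*HX\ge\Theta+2\omega(1-\gamma)R^*R .
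\]
Using $(X^*X)^{-1}\ge I-\omega^2D^*D$ and $0\le\Theta\le I$, we obtain
\[
 \tau_\ell-\tau_{\ell+1}\ge\tr\big((X^*X)^{-1}X^*HX\big)-\tr\Theta
 \ge\big(\omega(1-\gamma)-4\omega^2\big)\|R\|_{\rm F}^2
 \ge(1-\beta^2)\tau_\ell .
\]
Thus $\|W_\ell\|^2\le C\tau_\ell\le C\beta^{2\ell}\tau_0\le C\eta_\ell^2$.
\end{proof}

In these coordinates, the step and the residual are represented by
\[
 D_\ell=W_{\ell+1}-W_\ell,\qquad S_\ell=W_\ell H_1-H_2W_\ell .
\]
We also need
\[
 V_\ell=\begin{bmatrix}-W_\ell^*\\ I\end{bmatrix},\quad
 G_\ell=(I+W_\ell W_\ell^*)^{-1},\quad K_\ell=V_\ell^*NV_\ell,\quad
 \mathcal D_\ell=\spanl\{K_\ell G_\ell S_\ell\}.
\]

\begin{lemma}\label{lmorth}
In the setting of Remark \ref{set}, the columns of $D_\ell$ belong to
$\mathcal D_\ell$, and for all $c,d\in\CC^s$,
\begin{align}
 |(D_\ell c)^*S_{\ell+1}d|&\le C\eta_\ell\,\|D_\ell c\|\,\|S_{\ell+1}d\|,\label{o1}\\
 |(S_\ell c)^*N_{22}S_{\ell+1}d|&\le C\eta_\ell\,\|S_\ell c\|\,\|S_{\ell+1}d\|,\label{o2}\\
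 |(S_\ell c)^*D_{\ell+1}d|&\le C\eta_\ell\,\|S_\ell c\|\,\|D_{\ell+1}d\|.\label{o3}
\end{align}
The inequalities \eqref{o1} and \eqref{o2}, with $N=N^{(\ell)}$, also hold for
variable preconditioning.
\end{lemma}
\begin{proof}
The kernel of $V_\ell^*$ is $\mathcal Y_\ell$, and $V_\ell G_\ell V_\ell^*$ is
the orthogonal projector onto $\mathcal Y_\ell^\perp$. Since $V_\ell^*H$ maps
$(c,W_\ell c)$ to $-S_\ell c$, we have
$\spanl\{R^{(\ell)}\}=\spanl\{V_\ell G_\ell S_\ell\}$. The trial subspace of
step $\ell$ is therefore
\[
 \mathcal U_\ell=\{u\in\CC^n: V_\ell^*u\in\mathcal D_\ell\}.
\]
It contains $(c,W_{\ell+1}c)$, which means $D_\ell c\in\mathcal D_\ell$.
It also contains $(0,w)$ for every $w\in\mathcal D_\ell$. The new residuals are
orthogonal to $\mathcal U_\ell$, so $w^*G_{\ell+1}S_{\ell+1}=0$ for these $w$.
This gives the first two of the identities
\[
 D_\ell^*\,G_{\ell+1}\,S_{\ell+1}=0,\qquad
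 S_\ell^*\,G_\ell K_\ell G_{\ell+1}\,S_{\ell+1}=0,\qquad
 S_\ell^*\,G_\ell K_\ell K_{\ell+1}^{-1}\,D_{\ell+1}=0 .
\]
The third follows from the second, because the columns of
$K_{\ell+1}^{-1}D_{\ell+1}$ lie in $\spanl\{G_{\ell+1}S_{\ell+1}\}$.
Now $K_\ell\ge(1-\gamma)I$, and Lemma \ref{lmgraph} yields
$\|G_\ell-I\|+\|K_\ell-N_{22}\|\le C\eta_\ell$. Hence the three middle factors
differ by at most $C\eta_\ell$ from $I$, $N_{22}$ and $I$, respectively.
Only the last comparison needs the same $N$ in two steps.
\end{proof}

\subsection{Analysis via vector sequences}

Fix $p\le s$ and $c\in\spanl\{e_1,\ldots,e_p\}$, and put
\[
 w_\ell=W_\ell c,\qquad a_\ell=a_\ell(c)=\|w_\ell\|_B,\qquad
 h=\big(c^*(H_1-\mu_pI)c\big)^{1/2}.
\]
The vector $y_\ell=(c,w_\ell)\in\mathcal Y_\ell$ satisfies
\begin{equation}\label{form}
 y_\ell^*(\mu_pI-H)y_\ell=a_\ell^2-h^2 .
\end{equation}
For $s=1$, the quantity $a_\ell^2$ is the energy functional from
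\cite[Section 1.1]{KNY86}. Statement (b) below adapts the Cauchy--Schwarz
argument behind the monotonicity of error quotients for quadratic functions;
cf.~\cite{AKA,FOR}.

\begin{lemma}\label{lmvec}
In the setting of Remark \ref{set}, there is $\eta_*>0$, depending only on
$s$, $\gamma$ and $g$, with the following property. Let $\ell_0$ be the first
index with $\eta_{\ell_0}\le\eta_*$. If $L>\ell_0$ and $a_L\ge h$, then:
\begin{itemize}
\item[(a)] $a_{\ell+1}\le2a_\ell$ for $\ell_0\le\ell<L$. This also holds for
variable preconditioning.
\item[(b)] $a_{\ell+1}^2\le a_\ell a_{\ell+2}+C\eta_\ell\,a_\ell a_{\ell+1}$
for $\ell_0\le\ell\le L-2$.
\item[(c)] If $w_L\in\spanl\{v_t,\ldots,v_u\}$ with $t\le u$, then
\[
 a_L\le\Big(\frac{\nu_u-\nu_t}{\nu_u+\nu_t}+C\eta_{L-1}\Big)a_{L-1}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $S_\ell c=Bw_\ell+W_\ell(H_1-\mu_pI)c$, and the last term has norm at
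most $C\eta_\ell h$. Thus Lemma \ref{lmorth} gives, with a constant $C_0$
depending only on $s$, $\gamma$ and $g$,
\begin{align}
 |\ip{w_{\ell+1}-w_\ell}{w_{\ell+1}}|
 &\le C_0\eta_\ell(a_\ell+a_{\ell+1})(a_{\ell+1}+h),\label{v1}\\
 |\ip{w_\ell}{Fw_{\ell+1}}|
 &\le C_0\eta_\ell(a_\ell+h)(a_{\ell+1}+h),\label{v2}\\
 |\ip{w_\ell}{w_{\ell+2}-w_{\ell+1}}|
 &\le C_0\eta_\ell(a_\ell+h)(a_{\ell+1}+a_{\ell+2}).\label{v3}
\end{align}
Choose $\eta_*<1/(3C_0)$ so small that
\[
 \prod_{j\ge0}\frac{1+3C_0\eta_*\beta^j}{1-3C_0\eta_*\beta^j}\le2 .
\]

(a) If $h\le2a_{\ell+1}$, then \eqref{v1} implies
$(1-3C_0\eta_\ell)a_{\ell+1}\le(1+3C_0\eta_\ell)a_\ell$. Starting from
$h\le a_L$, backward induction proves this inequality together with
$h\le a_L\le2a_\ell$ for $\ell=L-1,\ldots,\ell_0$. In particular, (a) holds.
Moreover, the right-hand sides of \eqref{v1}--\eqref{v3} are at most
$C\eta_\ell a_\ell a_{\ell+1}$ whenever all their indices lie between $\ell_0$
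and $L$.

(b) By \eqref{v1} and \eqref{v3},
$|a_{\ell+1}^2-\ip{w_\ell}{w_{\ell+2}}|\le C\eta_\ell a_\ell a_{\ell+1}$.
The Cauchy--Schwarz inequality gives the claim.

(c) Let $\omega=2/(\nu_t+\nu_u)$. Then $\omega\le C$ because
$\nu_1\ge(1-\gamma)g$. By \eqref{v1} and \eqref{v2},
\[
 a_L^2\le|\ip{w_{L-1}}{(I-\omega F)w_L}|+C\eta_{L-1}a_{L-1}a_L .
\]
Finally, $\|(I-\omega F)w_L\|_B\le a_L(\nu_u-\nu_t)/(\nu_u+\nu_t)$.
\end{proof}

\subsection{Ritz values and singular values}

For asymptotic statements on the $i$th Ritz value, we always choose
\begin{equation}\label{pk}
 p=\max\{j:\mu_j=\mu_i\}\le s,\qquad k=p-i+1,\qquad
 \mathcal C=\ker(H_1-\mu_iI).
\end{equation}
For $c\in\mathcal C$ we have $h=0$ and $S_\ell c=BW_\ell c$, and Lemma
\ref{lmvec} applies with every $L>\ell_0$. Let
$\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ be the singular values of the restriction
of $B^{1/2}W$ to $\mathcal C$.

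\begin{lemma}\label{lmritz}
Let $\theta_i(W)$ be the $i$th largest Ritz value of $H$ in
$\{(c,Wc):c\in\CC^s\}$. With \eqref{pk}, for fixed $H$ and $W\to0$,
\[
 \mu_i-\theta_i(W)=\big(1+O(\|W\|^2)\big)\,\sigma_k(W)^2 .
\]
\end{lemma}
\begin{proof}
The left-hand side is the $i$th smallest eigenvalue of the pair $(E,I+W^*W)$
with $E=\mu_iI-H_1+W^*BW$. Split the columns of $W$ into $W'$, belonging to
$\mathcal C$, and the rest $W''$. The principal submatrix $E''$ of $E$
belonging to $W''$ tends to an invertible diagonal matrix with $s-p$ positive
entries. Block elimination is thus a congruence by a matrix $I+O(\|W\|^2)$.
It transforms $E$ into the direct sum of $E''$ and
\[
 E'=W'^*\big(B-BW''(E'')^{-1}W''^*B\big)W'.
\]
The matrix $E'$ lies between two multiples $(1\pm O(\|W\|^2))\,W'^*BW'$. For
small $W$, its $k$th largest eigenvalue is the $i$th smallest eigenvalue of the
direct sum. By Ostrowski's theorem, a congruence by an invertible $X$
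multiplies each ordered eigenvalue by a number between the extreme eigenvalues
of $X^*X$. Applying this to the elimination and to $(I+W^*W)^{-1/2}$ completes
the proof.
\end{proof}

Variable preconditioning requires a determinantal Wielandt inequality. A bound
by a maximum over pairings of eigenvalues goes back to \cite{DLLPS}. We include
a proof of the form needed here.

\begin{lemma}\label{lmdet}
Let $\widehat F$ be Hermitian with the eigenvalues $0<\nu_1\le\cdots\le\nu_m$,
and let $Q,Q'\in\CC^{m\times k}$ have orthonormal columns, where $2k\le m$.
If $Q^*\widehat FQ'=0$, then $|\det(Q^*Q')|\le q_1\cdots q_k$ with $q_t$ from
\eqref{q}.
\end{lemma}
\begin{proof}
The ranges of $\widehat F^{1/2}Q$ and $\widehat F^{1/2}Q'$ are orthogonal. Let
$\Lambda$ represent $\widehat F^{-1}$ in an orthonormal basis that begins with
bases of these ranges. In terms of its leading $k\times k$ blocks,
\[
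 |\det(Q^*Q')|^2=f(\Lambda):=
 \frac{|\det\Lambda_{12}|^2}{\det\Lambda_{11}\det\Lambda_{22}} .
\]
We may assume that $\Lambda$ maximizes $f$ in its unitary similarity class and
that $f(\Lambda)>0$. Then $\Lambda$ commutes with the gradient
$\diag(\Gamma,0)$ of $\log f$, where
\[
 \Gamma=\begin{bmatrix}-\Lambda_{11}^{-1}&\Lambda_{21}^{-1}\\
 \Lambda_{12}^{-1}&-\Lambda_{22}^{-1}\end{bmatrix}.
\]
Let $\Lambda_0$ be the leading $2k\times2k$ block of $\Lambda$. The matrix
$J=\Lambda_0\Gamma$ is Hermitian and commutes with $\Lambda_0$. Its diagonal
blocks vanish, and
$J_{12}=(\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21})\Lambda_{21}^{-1}$
is invertible. Hence $\Gamma$ is invertible, so $\Lambda_0$ is a direct summand
of $\Lambda$.

After unitary basis changes within the two blocks, $J_{12}=\Sigma$ is diagonal
and positive definite. Commutation with $J^2$ shows that the four blocks of
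$\Lambda_0$ commute with $\Sigma$. Commutation with $J$ then gives
$\Lambda_{11}=\Lambda_{22}$ and $\Lambda_{12}=\Lambda_{21}$. The Hermitian
matrix $Z=\Lambda_{11}^{-1/2}\Lambda_{12}\Lambda_{11}^{-1/2}$ satisfies
$\|Z\|<1$ and $Z^{-1}-Z=\Sigma$. It is therefore a function of $\Sigma$ and
commutes with $\Lambda_{11}$. Diagonalizing both splits $\Lambda_0$ into
$2\times2$ blocks with eigenvalues $\lambda(1\pm z)$, and $f(\Lambda)^{1/2}$ is
the product of the numbers $|z|$. Thus $f(\Lambda)^{1/2}$ is a product of terms
\[
 \frac{\nu'-\nu}{\nu'+\nu}=\tanh\frac{\log\nu'-\log\nu}{2}
\]
over $k$ disjoint pairs $\nu<\nu'$ from the list $\nu_1,\ldots,\nu_m$.
This product does not decrease if the lower members are replaced, in their
order, by $\nu_1,\ldots,\nu_k$, and the upper ones by
$\nu_{m-k+1},\ldots,\nu_m$. Since $\log\tanh$ is concave, the order-preserving
pairing of these two groups gives the largest value.
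\end{proof}

\section{Main results}

We begin with a multi-step estimate. It does not require $\mu_p=\mu_i$, and its
constants do not depend on the gaps between $\mu_1,\ldots,\mu_s$.

\begin{theorem}\label{thmmulti}
In the setting of Remark \ref{set} with a fixed preconditioner, let
$i\le p\le s$, $k=p-i+1$ and $q=\min\{q_1,\ldots,q_k\}$. Then for every $L\ge0$,
\begin{equation}\label{multi}
 \mu_p-\theta_i^{(L)}\le\big(\mu_p-\theta_s^{(0)}\big)
 \prod_{\ell=0}^{L-1}\big(q+C\delta\beta^\ell\big)^2 .
\end{equation}
For every positive $\bar q\ge q$, the product is at most
$\exp(C\delta/\bar q)\,\bar q^{\,2L}$.
\end{theorem}
\begin{proof}
Choose $t$ with $q=q_t$. The subspace
\[
 \widetilde{\mathcal Z}=\spanl\{e_1,\ldots,e_p\}\times
 \spanl\{v_t,\ldots,v_{m-k+t}\}
\]
has codimension $(s-p)+(k-1)=s-i$, so
$\dim(\mathcal Y_L\cap\widetilde{\mathcal Z})\ge i$. By the Courant--Fischer
principles, this intersection contains a vector $y_L=(c,W_Lc)$ with $\|c\|=1$
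whose Rayleigh quotient is at most $\theta_i^{(L)}$. We may assume
$\theta_i^{(L)}<\mu_p$. Then \eqref{form} and $\|y_L\|\ge1$ give
\[
 0<\mu_p-\theta_i^{(L)}\le a_L^2-h^2 .
\]

We take $C\ge1/\eta_*$ in \eqref{multi}, so that the factors with
$\ell<\ell_0$ are at least $1$. For $L\le\ell_0$, the claim follows from
$\theta_i^{(L)}\ge\theta_s^{(0)}$. Let $L>\ell_0$. By Lemma \ref{lmvec},
$a_{\ell_0},\ldots,a_L$ are positive, and
\[
 \frac{a_L}{a_{L-1}}\le q+C\eta_{L-1},\qquad
 \frac{a_{\ell+1}}{a_\ell}\le\frac{a_{\ell+2}}{a_{\ell+1}}+C\eta_\ell
 \quad(\ell_0\le\ell\le L-2).
\]
Summing a geometric series yields $a_{\ell+1}/a_\ell\le q+C\eta_\ell$ for
$\ell_0\le\ell<L$. Hence $a_L^2\le\chi a_{\ell_0}^2$ with
$\chi=\prod_{\ell=\ell_0}^{L-1}(q+C\eta_\ell)^2$. If $\chi\ge1$, the claim again
follows from $\theta_i^{(L)}\ge\theta_s^{(0)}$. Otherwise, \eqref{form} gives
\[
 a_L^2-h^2\le\chi\,(a_{\ell_0}^2-h^2)
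 \le\chi\,\big(\mu_p-\theta_s^{(0)}\big)\|y_{\ell_0}\|^2 .
\]
The term $\|y_{\ell_0}\|^2\le(1+C\eta_{\ell_0})^2$ is absorbed into the factor
with $\ell=\ell_0$ by enlarging $C$. This proves \eqref{multi}. The last
statement follows from $1+x\le\exp(x)$.
\end{proof}

\begin{remark}
Put $j=s+k-1$. Then $p=j-s+i$, and $\kappa_k$ is the number $\kappa$ in
\eqref{zn}. If $\widehat q_k>0$, we may choose $\bar q=\widehat q_k$ by
\eqref{qq}. Since $\theta_i^{(L)}\ge\theta_s^{(0)}$, Theorem \ref{thmmulti}
yields \eqref{zn} with $\gamma$ in place of $\widetilde\gamma$, up to the factor
$\exp(C\delta/\widehat q_k)$. It does so for admissible initial subspaces, and
for all $j=s,\ldots,2s-i$ with a positive factor simultaneously. We make no
statement on the steps before the final phase.

For $N=I$ and $t=k$, the subspace $\widetilde{\mathcal Z}$ is the one in
\cite[Lemma 3.3]{ZN}, where the idea of skipping eigenvalues is attributed to
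\cite{KNY87}. In general it is not invariant under $H$. This does no harm,
because only the last vector $y_L$ has to belong to it.
\end{remark}

The next theorem establishes the existence of the rates.

\begin{theorem}\label{thmlim}
In the setting of Remark \ref{set} with a fixed preconditioner, let $i\le s$
and suppose that $\theta_i^{(\ell)}<\mu_i$ for all $\ell$.
\begin{itemize}
\item[(a)] There is a number $\rho_i\in[0,1)$ with
\[
 \lim_{\ell\to\infty}\frac{\mu_i-\theta_i^{(\ell+1)}}{\mu_i-\theta_i^{(\ell)}}
 =\rho_i^2 .
\]
\item[(b)] Aitken's error estimator is asymptotically exact. That is, with
$\Delta_\ell=\theta_i^{(\ell+1)}-\theta_i^{(\ell)}$,
\[
 \mu_i-\theta_i^{(\ell)}=\big(1+o(1)\big)\,
 \frac{\Delta_\ell^2}{\Delta_\ell-\Delta_{\ell+1}} .
\]
\item[(c)] Let $\widehat\theta_i^{(\ell)}$ be the $i$th largest Ritz value in
$\spanl\{Y^{(\ell)},Y^{(\ell+1)},NR^{(\ell+1)}\}$. If $\rho_i>0$, then
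$(\mu_i-\widehat\theta_i^{(\ell)})/(\mu_i-\theta_i^{(\ell+1)})\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We use \eqref{pk} and consider $\ell\ge\ell_0$. By Lemma \ref{lmvec}(a), the
kernels of $W_\ell$ in $\mathcal C$ increase with $\ell$. They eventually equal a
subspace $\mathcal C_0$. Let $\mathcal C'$ be its orthogonal complement in
$\mathcal C$. For nonzero $c\in\mathcal C'$, the quotients
$\varrho_\ell(c)=a_{\ell+1}(c)/a_\ell(c)$ are defined. By Lemma \ref{lmvec}(b),
\begin{equation}\label{mono}
 \varrho_\ell(c)-C\eta_\ell\quad\mbox{is nondecreasing in }\ell
\end{equation}
for a suitable $C$. Lemma \ref{lmvec}(c) with $t=1$ and $u=m$ bounds this
sequence, so $\varrho_\ell(c)$ has a limit $\varrho(c)<1$.

Since $\varrho(c)=\lim a_\ell(c)^{1/\ell}$, the vectors with $\varrho(c)\le\xi$
form, together with $0$, a subspace of $\mathcal C'$ for every $\xi$. Hence
$\varrho$ takes finitely many values $\xi_1>\cdots>\xi_r$. Taking orthogonal
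complements within this chain of subspaces gives an orthogonal decomposition
$\mathcal C'=\mathcal C_1\oplus\cdots\oplus\mathcal C_r$ with $\varrho=\xi_j$ on
$\mathcal C_j\setminus\{0\}$. By \eqref{mono} and Dini's theorem on the unit
sphere,
\begin{equation}\label{unif}
 \varrho_\ell(c)\to\xi_j\quad\mbox{uniformly on }\mathcal C_j\setminus\{0\}.
\end{equation}

Next we show that these subspaces decouple. All $o$-terms are uniform in $c$
and $d$. For $c,d\in\mathcal C$, the inequalities \eqref{o1}, \eqref{o3} and
Lemma \ref{lmvec}(a) imply
\begin{equation}\label{sym}
 \ip{W_\ell c}{W_{\ell+2}d}=\ip{W_{\ell+1}c}{W_{\ell+1}d}
 +o\big(a_\ell(c)a_\ell(d)\big).
\end{equation}
For $d=c\in\mathcal C_j$, this and \eqref{unif} give
\begin{equation}\label{zig}
 \|W_{\ell+2}c-\xi_j^2W_\ell c\|_B^2
 =a_{\ell+2}^2-2\xi_j^2a_{\ell+1}^2+\xi_j^4a_\ell^2+o(a_\ell^2)=o(a_\ell^2).
\end{equation}
Exchanging $c$ and $d$ shows that \eqref{sym} also holds with the left-hand
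side $\ip{W_{\ell+2}c}{W_\ell d}$. For $c\in\mathcal C_j$ and
$d\in\mathcal C_{j'}$, we subtract the two versions and insert \eqref{zig}:
\[
 (\xi_j^2-\xi_{j'}^2)\ip{W_\ell c}{W_\ell d}=o\big(a_\ell(c)a_\ell(d)\big).
\]
Therefore, uniformly for $c_j\in\mathcal C_j$,
\begin{equation}\label{dec}
 a_\ell(c_0+c_1+\cdots+c_r)^2=\big(1+o(1)\big)\sum_{j=1}^ra_\ell(c_j)^2 .
\end{equation}

By \eqref{dec} and the Courant--Fischer principles, the nonzero numbers among
$\sigma_1(W_\ell),\sigma_2(W_\ell),\ldots$ agree up to factors $1+o(1)$ with the
sorted singular values of the restrictions of $B^{1/2}W_\ell$ to
$\mathcal C_1,\ldots,\mathcal C_r$. By \eqref{unif}, each ordered singular value
belonging to $\mathcal C_j$ is multiplied by $\xi_j+o(1)$ in step $\ell$.
Eventually, all those belonging to $\mathcal C_j$ exceed all those belonging to
$\mathcal C_{j+1}$. Lemma \ref{lmritz} and $\theta_i^{(\ell)}<\mu_i$ imply
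$k\le\dim\mathcal C'$. Thus $\sigma_k(W_{\ell+1})/\sigma_k(W_\ell)$ tends to one
of the $\xi_j$, and Lemma \ref{lmritz} proves (a).

(b) By (a), the quotients of $\Delta_\ell$ and of
$\Delta_\ell-\Delta_{\ell+1}$ by $\mu_i-\theta_i^{(\ell)}$ tend to $1-\rho_i^2$
and $(1-\rho_i^2)^2$, respectively.

(c) Define $\widehat W_\ell$ as $(W_{\ell+2}-\xi_j^2W_\ell)/(1-\xi_j^2)$ on
$\mathcal C_j$ for $j\ge1$, and as $W_\ell$ on $\mathcal C_0$ and
$\mathcal C^\perp$. Then $\widehat W_\ell\to0$. Its graph lies in
$\mathcal Y_\ell+\mathcal Y_{\ell+2}$, which is contained in the subspace
considered. By \eqref{zig} and \eqref{dec},
$\|\widehat W_\ell c\|_B=o(a_\ell(c))$ uniformly on $\mathcal C$. Hence
$\sigma_k(\widehat W_\ell)=o(\sigma_k(W_\ell))$, and Lemma \ref{lmritz} gives
$\mu_i-\widehat\theta_i^{(\ell)}=o(\mu_i-\theta_i^{(\ell)})$. Now apply (a).
\end{proof}

\begin{remark}
Statement (b) recovers the error of each Ritz value from three computed values,
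without knowledge of gaps, multiplicities or $\gamma$. The subspace in (c) is
the trial subspace of one LOBPCG step appended to a BPG run. So (c) is a block
counterpart of the acceleration device of Forsythe and Motzkin \cite{FM}. It
says nothing about repeated LOBPCG steps. We also do not claim that the error
directions converge, or that the limit in (a) is approached uniformly in the
eigenvalue gaps.
\end{remark}

We call $\rho_i$ the \emph{rate} of the $i$th Ritz value, and set $\rho_i=0$ if
$\theta_i^{(\ell)}=\mu_i$ for some $\ell$. Read backward in time, Lemma
\ref{lmvec}(b) gave an upper bound. Read forward, it shows that a slow first
step is followed by slow steps only, and this identifies the worst rate.

\begin{theorem}\label{thmsup}
Let $n\ge3s$, $\mu_s>\mu_{s+1}$ and $i\le s$, and choose $p$, $k$ as in \eqref{pk}.
\begin{itemize}
\item[(a)] For every fixed Hermitian $N$ satisfying \eqref{prec}, the supremum
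of $\rho_i$ over all admissible initial subspaces is
$q=\min\{q_1,\ldots,q_k\}$. For every $\varepsilon>0$, the inequality
$\rho_i\ge q-\varepsilon$ holds on a nonempty open set of admissible initial
subspaces.
\item[(b)] The maximum of this supremum over all such $N$ is
$\min\{\widehat q_1,\ldots,\widehat q_k\}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Taking $2L$th roots in \eqref{multi} gives $\rho_i\le q$. For the converse,
we may assume $0<\varepsilon<q$. We define $\widehat W\in\CC^{m\times s}$ by
columns. For $t=1,\ldots,k$ and $t'=m-k+t$, let
\[
 \widehat We_{i-1+t}=\nu_t^{-1/2}v_t+\nu_{t'}^{-1/2}v_{t'} .
\]
For each of the other $s-k$ indices $j$, let
$\widehat We_j=(\mu_jI-H_2)^{-1}Bv$, each time with a different $v$ from
$v_{k+1},\ldots,v_{m-k}$. There are enough of them because $m\ge2s$.

Put $\widehat S=\widehat WH_1-H_2\widehat W$. The columns of $N_{22}\widehat S$
are the vectors $\nu_t^{1/2}v_t+\nu_{t'}^{1/2}v_{t'}$ and nonzero multiples of
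the chosen $v$, so this matrix has full rank. The $B$-angle between
$\widehat We_{i-1+t}$ and $N_{22}\widehat Se_{i-1+t}$ has the squared cosine
$4\nu_t\nu_{t'}/(\nu_t+\nu_{t'})^2=1-q_t^2$. The planes $\spanl\{v_t,v_{t'}\}$
and the chosen $v$ are mutually $B$-orthogonal. Hence
\[
 \operatorname{dist}_B\big(\widehat Wc,\ \spanl\{N_{22}\widehat S\}\big)
 \ge q\,\|\widehat Wc\|_B\quad\mbox{for all }
 c\in\mathcal E=\spanl\{e_i,\ldots,e_p\}.
\]

Let $W_0=x\widehat W$ with $x\downarrow0$. Then $\mathcal D_0$ tends to
$\spanl\{N_{22}\widehat S\}$. Fix $g=(\mu_s-\mu_{s+1})/2$. For small $x$, the
setting of Remark \ref{set} holds, and we have
\[
 \delta<\eta_*,\qquad C\sum_{\ell\ge0}\eta_\ell<\frac\varepsilon2,\qquad
 \min_{0\ne c\in\mathcal E}
 \frac{\operatorname{dist}_B(W_0c,\mathcal D_0)}{\|W_0c\|_B}
 >q-\frac\varepsilon2
\]
with $C$ from Lemma \ref{lmvec}(b). Since $S_0$ has full rank, all of this
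persists for $W_0$ in a neighborhood of $x\widehat W$.

Let $0\ne c\in\mathcal E$. From $D_0c\in\mathcal D_0$ we get
$a_1/a_0>q-\varepsilon/2$. By induction, Lemma \ref{lmvec}(b) yields
$a_{\ell+1}/a_\ell\ge a_1/a_0-C\sum_{j<\ell}\eta_j>q-\varepsilon$ for all $\ell$.
As $\mathcal E$ is a $k$-dimensional subspace of $\mathcal C$, the number
$\sigma_k(W_\ell)$ is at least a fixed positive multiple of
$(q-\varepsilon)^\ell$. Lemma \ref{lmritz} gives $\rho_i\ge q-\varepsilon$.

(b) The upper bound is \eqref{qq}. Equality holds for the diagonal matrix $N$
with the entries $1-\gamma$ at the positions $s+1,\ldots,s+k$, the entries
$1+\gamma$ at the last $k$ positions, and $1$ elsewhere.
\end{proof}

The inequality \eqref{o3} needs a fixed preconditioner. The last theorem
determines exactly what is lost without it.

\begin{theorem}\label{thmvar}
Let $n\ge3s$, $\mu_s>\mu_{s+1}$, $i\le s$ and $0<\gamma<1$, and choose $p$, $k$
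as in \eqref{pk}. Then for variable preconditioning,
\[
 \sup\ \limsup_{\ell\to\infty}\big(\mu_i-\theta_i^{(\ell)}\big)^{1/(2\ell)}
 =(\widehat q_1\cdots\widehat q_k)^{1/k},
\]
where the supremum is taken over all admissible initial subspaces and all
sequences of Hermitian matrices $N^{(\ell)}$ satisfying \eqref{prec}.
\end{theorem}
\begin{proof}
By Lemma \ref{lmritz}, it suffices to consider $\sigma_k(W_\ell)^{1/\ell}$.

\emph{Upper bound.} Let $E$ have $k$ orthonormal columns in $\mathcal C$, and
take QR factorizations $B^{1/2}W_\ell E=Q_\ell U_\ell$ with $k\times k$ factors
$U_\ell$. Let $\ell\ge\ell_0$, and let $U_{\ell+1}$ be invertible. By Lemma
\ref{lmvec}(a), so is $U_\ell$, and \eqref{o1} and \eqref{o2} become
\[
 \|U_{\ell+1}U_\ell^{-1}-Q_{\ell+1}^*Q_\ell\|\le C\eta_\ell,\qquad
 \|Q_\ell^*\widehat FQ_{\ell+1}\|\le C\eta_\ell
\]
with $\widehat F=B^{1/2}N_{22}^{(\ell)}B^{1/2}\ge(1-\gamma)gI$. For large $\ell$,
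we project $Q_{\ell+1}$ onto $\spanl\{\widehat FQ_\ell\}^\perp$ and
orthonormalize the result. This changes $Q_{\ell+1}$ by at most $C\eta_\ell$.
Lemma \ref{lmdet} and \eqref{qq} now give
\[
 |\det U_{\ell+1}|\le(\widehat q_1\cdots\widehat q_k+C\eta_\ell)\,|\det U_\ell|,
\]
which is trivially true for singular $U_{\ell+1}$. This holds uniformly in $E$,
and $\sigma_k(W_\ell)^k\le\max_E|\det U_\ell|$. The upper bound follows.

\emph{Steering one vector.} For the lower bound we use real vectors, and regard
$B$ as the restriction of $\mu_iI-H$ to $\spanl\{z_{s+1},\ldots,z_n\}$. Let $z$
be one of $z_i,\ldots,z_p$, and let $\Pi$ be the real plane spanned by two of
$z_{s+1},\ldots,z_n$. We call a pair $(u,u')$ of unit vectors in $\Pi$ a
\emph{move} if
\[
 |\cos\angle(Bu,Bu')|<\gamma\qquad\mbox{and}\qquad\ip{u}{u'}\ne0 .
\]
Its \emph{factor} is $|\ip{u}{u'}|/(\|u\|_B\|u'\|_B)\in(0,1)$. We claim that for
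small $\epsilon\ne0$, a step of \eqref{bpg} with block size one in
$\spanl\{z\}+\Pi$ and a suitable preconditioner satisfying \eqref{prec} takes
$y=z+\epsilon u$ to $y'=z+\epsilon xu'$. Here
$x\to x_0=\ip{u}{u'}/\|u'\|_B^2$ as $\epsilon\to0$. In the limit, the $B$-norm of
the error is thus multiplied by the factor of the move.

Indeed, the residual of $y'$ is orthogonal to $y$ if
\[
 x\,\|u'\|_B^2\,(1+\epsilon^2x\,u^*u')=\ip{u}{u'}\,(1+\epsilon^2x^2).
\]
The implicit function theorem provides a solution $x\to x_0$. Then $y'$ is a
Ritz vector in $\spanl\{y,y'\}$, and its Ritz value tends to $\mu_i$. Let $d$ be
the component of $y'$ orthogonal to $y$, and let $r$ be the residual of $y$.
We have $r/\epsilon\to-Bu$ and $d/\epsilon\to x_0u'-u$. The latter is a nonzero
vector in $\Pi$ orthogonal to $Bu'$. Therefore $\sin\angle(r,d)$ tends to
$|\cos\angle(Bu,Bu')|<\gamma$. For small $\epsilon$, the orthogonal projection
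$\widetilde d$ of $r$ onto $\spanl\{d\}$ satisfies
$\|r-\widetilde d\|\le\gamma\|r\|$. As in \cite{NEY01}, let $I-N$ be a multiple of
a Householder reflection which maps $r$ to $r-\widetilde d$. Then \eqref{prec}
holds, and $\spanl\{y,Nr\}=\spanl\{y,y'\}$. This proves the claim.

\emph{Two kinds of moves.} Let $b\le b'$ be the eigenvalues of $B$ in $\Pi$, and
let $0<\gamma'<\gamma$. Choose $u$ and $u'$ such that $Bu$ and $Bu'$ are
proportional to $(\sqrt{1+\gamma'},\pm\sqrt{1-\gamma'})$ in the corresponding
coordinates. Then $(u,u')$ and $(u',u)$ are moves with the factor
\[
 \frac{(1+\gamma')b'-(1-\gamma')b}{(1+\gamma')b'+(1-\gamma')b}.
\]
We call them slow moves. In $\Pi_t=\spanl\{z_{s+t},z_{n-k+t}\}$, their factor is
$q_{\gamma'}(\kappa_t)$.

Next, fix an integer $\ell_1$ with $\ell_1\arcsin\gamma>\pi/2$, so that
$\ell_1\ge2$. Any two directions in $\Pi$, taken up to sign, can be joined by
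exactly $\ell_1$ moves. To see this, note that the first condition on a move
allows $Bu$ to turn by any angle that differs from $\pi/2$ by less than
$\arcsin\gamma$. It is thus met by a nonempty open set of tuples of intermediate
directions. The second condition removes only a nowhere dense subset.

\emph{Lower bound.} We construct iterates spanned by the $z_j$ with $j\le s$ and
$j\notin\{i,\ldots,p\}$, and by $k$ vectors $z_{i-1+t}+w_t$. In each step, the
errors $w_1,\ldots,w_k$ lie in mutually orthogonal coordinate planes. We take
$N^{(\ell)}$ as the direct sum of the $3\times3$ preconditioners found above and
an identity matrix. Then \eqref{bpg} splits into $k$ independent steps with one
vector each.

One round proceeds as follows, simultaneously for $t=1,\ldots,k$, where $t+1$ is
read cyclically. The error currently in $\Pi_t$ performs $2\ell_2$ slow moves.
In three stages of $\ell_1$ moves each, it is then steered
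\begin{itemize}
\item within $\Pi_t$ to the direction $z_{n-k+t}$,
\item within $\spanl\{z_{n-k+t},z_{s+(t+1)}\}$ to the direction $z_{s+(t+1)}$,
\item within $\Pi_{t+1}$ to the initial direction of the slow moves in $\Pi_{t+1}$.
\end{itemize}
In every stage, the $k$ planes in use are mutually orthogonal. Only finitely many
different moves occur, all with factors in $(0,1)$. So for sufficiently small
nonzero initial errors, the initial subspace is admissible, the rounds can be
repeated indefinitely, and the errors tend to zero.

During $k$ rounds, each error visits each $\Pi_t$ once. Its $B$-norm is
multiplied by a number tending to $c_*\prod_tq_{\gamma'}(\kappa_t)^{2\ell_2}$,
where $c_*>0$ does not depend on $\ell_2$. The errors are $B$-orthogonal, so
$\sigma_k(W_\ell)$ is the smallest of their $B$-norms. Hence
\[
 \lim_{\ell\to\infty}\sigma_k(W_\ell)^{1/\ell}
 =\Big(c_*\prod_{t=1}^kq_{\gamma'}(\kappa_t)^{2\ell_2}\Big)^{1/(k(2\ell_2+3\ell_1))}.
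\]
Letting $\ell_2\to\infty$ and then $\gamma'\to\gamma$ completes the proof.
\end{proof}

\begin{remark}
For $\gamma>0$, the values in Theorem \ref{thmsup}(b) and Theorem \ref{thmvar}
differ unless $\widehat q_1=\cdots=\widehat q_k$. When they differ, Theorem
\ref{thmmulti} cannot follow from an argument that uses only \eqref{prec}
separately in each step, as the geometric theory in \cite{NEY,NZ14} does. Such an
argument would apply to variable preconditioning as well.
\end{remark}

\begin{remark}
Consider the smallest eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of a Hermitian
positive definite pair $(A,M)$. The substitution $\mu=1/\lambda$ does not change
the rates. Theorem \ref{thmsup}(b) and Theorem \ref{thmvar} then hold with
\[
 \kappa_t=\frac{\lambda_p(\lambda_{n-k+t}-\lambda_{s+t})}
 {\lambda_{s+t}(\lambda_{n-k+t}-\lambda_p)} .
\]
\end{remark}

\section{Example}

Let $s=2$, $n\ge6$ and $\gamma=0.2$, and let
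\[
 \mu_1=\mu_2=1,\qquad\mu_3=0.99,\qquad\mu_4=0.5,\qquad\mu_{n-1}=\mu_n=0 .
\]
The factor in \eqref{zn} for the final phase, evaluated with
$\widetilde\gamma=\gamma$, is $q_\gamma(0.99)=149/151$ for both Ritz values. For
$i=1$ we have $k=2$, $\widehat q_1=149/151$ and $\widehat q_2=1/2$. Theorem
\ref{thmsup}(b) and Theorem \ref{thmvar} give the following values, rounded to
three digits.
\begin{center}
\begin{tabular}{lcc}
 & $i=1$ & $i=2$\\ \hline
 factor in \eqref{zn} for $j=s$ and $\widetilde\gamma=\gamma$ & $0.987$ & $0.987$\\
 exact worst case, variable preconditioning & $0.702$ & $0.987$\\
 exact worst case, fixed preconditioner & $0.500$ & $0.987$\\ \hline
\end{tabular}
\end{center}
Both Ritz values approximate the same eigenvalue. With a fixed preconditioner,
the first one asymptotically needs at most about $1.7$ steps per decimal digit,
whereas the second one can need about $86$.

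If the double eigenvalue is split into $\mu_1=1+\epsilon$ and $\mu_2=1$ with
$0\le\epsilon\le1$, then Theorem \ref{thmmulti} with $i=1$ and $p=2$ gives
$\mu_1-\theta_1^{(L)}\le\epsilon+c\,4^{-L}$. The constant $c$ depends only on a
positive lower bound for $\theta_2^{(0)}-\mu_3$.

\section*{Conclusion}

In the final phase of BPG with a fixed preconditioner and $n\ge3s$, every Ritz
value has a convergence rate, and its worst case is an explicit minimum of
Kantorovich-type factors. The eigenvalue $\mu_{s+1}$ determines this worst case
for the smallest Ritz value approaching a given eigenvalue. Each further Ritz
value approaching the same eigenvalue can skip one more unwanted eigenvalue.
The mechanism is a near log-convexity that links successive steps. Variable
preconditioning removes this link, and the minimum becomes a geometric mean.

The constants in the multi-step estimate depend on $\theta_s^{(0)}-\mu_{s+1}$,
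and we have not optimized them. We leave open whether this dependence can be
removed, and whether a similar estimate with $\gamma$ holds before the final
phase.

\end{document}
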